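# The Time Needed to Improve the Ratio $3^\alpha$ for Minimum Power Partial Cover in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum power partial cover problem asks for sensor radii that cover at least $k$ given points and minimize the sum of their $\alpha$-th powers. The $3^\alpha$-approximation of Li, Ran and Zhang works in every metric space, in polynomial time whose degree does not depend on $\alpha$. We study the time needed to lower the base 3 in general metrics. Assume that 3SAT has no randomized $2^{O(n^{1-\theta})}$-time algorithm for any $\theta>0$. Then ratio $(1+\varepsilon)^\alpha$ requires time $N^{\tau^\alpha}$ on inputs of length $N$, with $\tau\ge(2-o(1))\varepsilon^{-1}\ln(1/\varepsilon)$, where first $\alpha\to\infty$ and then $\varepsilon\to0$. Without any assumption, the same bound $\tau^\alpha$ holds for the degree of sum-of-squares relaxations of the natural integer program. We also give a randomized algorithm that matches the time bound, including the constant 2.

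**Keywords:** Power · Partial cover · Lower bound · Approximation algorithm · Sum of squares

## 1 Introduction

A wireless sensor that serves a disk of radius $r$ spends power proportional to $r^\alpha$, where $\alpha$ is the attenuation factor. The *minimum power partial cover* problem (MinPowerPartCov) asks for the cheapest way to serve at least $k$ given points.

Li, Ran and Zhang [16] obtained ratio $3^\alpha$ by finding disjoint disks of small total power and tripling their radii. They work on the plane, but their proof needs only the triangle inequality. Every error in a radius is raised to the power $\alpha$, so the important number in this guarantee is the base 3. This paper asks how much time a smaller base costs in general metric spaces.

### 1.1 Related Works

For full cover in general metrics, ratio $3^\alpha$ follows from Charikar and Panigrahy [6]. On the plane, approximation schemes are known for full cover [5] and partial cover [21].

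For general metrics and fixed $\alpha$, Bandyapadhyay and Varadarajan [2] gave a quasi-polynomial approximation scheme for full cover. As a partial explanation of its dependence on $\alpha$, they proved logarithmic inapproximability when $\alpha$ is at least the logarithm of the number of points. For $\alpha=1$ with a bound on the number of disks, Grandoni, Gupta and Yadav [10] recently found a PTAS. Feng et al. [9] allowed outliers and obtained time $N^{O(\log(1/\varepsilon))}$, which is optimal under the $k$-Orthogonal Vectors hypothesis.

The closest hardness results concern parameterized set cover [14,17], list assignments for constraint satisfaction problems (CSPs) [13], and sparse CSPs with a constant gap [1,12]. The usual embedding of set cover uses distances 1 and 3. One disk of power $3^\alpha$ then covers everything, so such instances can be solved exactly in time $N^{O(3^\alpha)}$. Stronger bounds need instances in which disks of every larger radius are inefficient.

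### 1.2 Contribution

Informally, let $\tau(c)$ be the least $\tau$ for which ratio $c^\alpha$ is achievable in time $N^{O(\tau^\alpha)}$, in all metrics and for all large integers $\alpha$. By [16], $\tau(3)=1$. Under the assumption on 3SAT in the abstract, we prove
$$\tau(1+\varepsilon)=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\varepsilon}\qquad(\varepsilon\to0). \tag{1}$$
Under the same assumption, the standard set cover argument gives $\tau(c)\ge3/c$ for $1<c<3$. So 3 is the smallest base attainable with an exponent independent of $\alpha$. Our lower bounds hold already for full cover. They make no claim about the plane.

To see where (1) comes from, consider a network whose neighborhoods grow by a factor $(1+\varepsilon)^\alpha$ whenever the radius grows by 2. A disk of radius $r$ is inefficient as long as $(1+\varepsilon)^{r/2}$ is below $r$, that is, up to $r\approx2\varepsilon^{-1}\ln(1/\varepsilon)$. The difficulty is to create a gap of $(1+\varepsilon)^\alpha$ with essentially no more growth than this and little loss in size.

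Feng et al. [9] report that the Exponential Time Hypothesis has been refuted. Our assumption is weaker than that hypothesis and permits, for example, time $2^{n/\mathrm{polylog}\,n}$. We know of no refutation of it, although we have not examined the algorithms cited in [9]. The sum-of-squares bound (Theorem 2) and the upper bound in (1) (Theorem 3) are unconditional.

## 2 The Problem and a Preprocessing

**Definition 1 (MinPowerPartCov).** *The input consists of points $X$, sensors $S$, a metric on $X\cup S$ with integer distances, and integers $k\le|X|$ and $\alpha\ge1$. A disk $D=Disk(s,r)$, with $s\in S$, contains the points within distance $r(D)=r$ of $s$ and has power $p(D)=r^\alpha$. The goal is to cover at least $k$ points by disks of minimum total power.*

Solutions need only use *canonical* disks, whose radius is the distance from the center to some point. For a family $\mathcal O$ of disks, $p(\mathcal O)$ is its power and $\mathcal C(\mathcal O)$ is the set it covers. We write $opt$ for the optimum and $N$ for the input length.

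**Definition 2.** *For $c>1$, $\tau(c)$ is the infimum of the numbers $\tau\ge1$ with the following property. Some randomized algorithm, for all sufficiently large $\alpha$, finds a $c^\alpha$-approximation with probability at least $2/3$ in time $2^{2^{O(\alpha)}}N^{O(\tau^\alpha)}$.*

**Hypothesis 1.** *For no $\theta>0$ can a bounded-error randomized algorithm decide 3SAT with $n$ clauses in time $2^{O(n^{1-\theta})}$.*

A *$\kappa$-CSP* has at most $\kappa$ variables with values in a field $\mathbb F=GF(2^t)$, and at most $\kappa$ constraints, each on at most three variables. It is *far* if every assignment violates at least a $1/\ln^2\kappa$ fraction of the constraints. We may always increase $t$ by requiring the extra bits to be zero.

The preprocessing routes a formula through a Beneš network, as in [7].

**Lemma 1.** *Given a 3SAT formula with $n$ clauses and a sufficiently large $\kappa\le n$, one can construct a $\kappa$-CSP with $t\le n\,\mathrm{polylog}(n)/\kappa$ in time $2^{O(t)}\mathrm{poly}(n)$. It is satisfiable if the formula is satisfiable, and far otherwise.*

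*Proof.* Dinur's PCP theorem [8] and degree reduction [20] give, in polynomial time, a 3SAT formula with $n'$ clauses, $n\le n'\le n\,\mathrm{polylog}\,n$, in which each variable occurs $O(1)$ times. It is satisfiable if the original is. Otherwise every assignment violates $\Omega(n')$ clauses.

Take a power of two $B=\Theta(\kappa/\log\kappa)$. Divide the variables into $B$ blocks and the clauses into $B$ blocks, each involving at most $t=O(n'/B)$ occurrences. The occurrences form a bipartite multigraph on the blocks, which splits into $t$ matchings. The Beneš network [4] has $B$ inputs, $B$ outputs and $O(B\log B)$ nodes and wires, and it routes any matching of inputs to outputs along vertex-disjoint paths.

Give each node $t$ bits, one per matching. Each input checks that occurrences of the same variable agree. Each wire checks the bits of the paths that use it, and each output checks its clauses. For a suitable constant in $B$, this is a $\kappa$-CSP.

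A satisfying assignment of the formula satisfies all checks. Conversely, each violated check affects at most $t$ clauses. So in the unsatisfiable case $\Omega(n'/t)=\Omega(B)$ checks are violated, a fraction $\Omega(1/\log\kappa)$. □

## 3 A Lower Bound

### 3.1 Reduction After the Preprocessing

The reduction has three steps.

(i) We build tests that cannot mostly be satisfied even when each variable has a long list of labels.

(ii) We bound the number of tests in which a variable occurs.

(iii) We turn labels into sensors and tests into points.

Fix $0<\varepsilon\le1/2$ and an integer $m\ge2$, and put
$$R_\varepsilon=\frac2\varepsilon\ln\frac1\varepsilon,\qquad b=R_\varepsilon e^{-(6m+7)\varepsilon}.$$
We assume $b>1$, since otherwise there is nothing to prove. Fix $\varepsilon'$ with $\ln(1+\varepsilon)<\varepsilon'<\varepsilon$. For large $\alpha$, define
$$h=\lfloor b^{\alpha/m}\rfloor,\quad \kappa=h^m,\quad \Delta=\lceil e^{\varepsilon'\alpha}\rceil,\quad L=\Delta^3,\quad \ell=\lceil\ln^2\kappa\cdot\ln(8L)\rceil,$$
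$$q=(3m+1)\ell,\quad \zeta=24\ell mL^2h,\quad M=8(m+2)L^2\zeta^m,\quad \Lambda=2qM(1+\varepsilon)^\alpha .$$
Hidden constants may depend on $\varepsilon,\varepsilon',m$. We have $q=\mathrm{poly}(\alpha)$ and $M\le\mathrm{poly}(\alpha)\Delta^{6m+6}b^\alpha$. Hence, for large $\alpha$,
$$4q\Delta\le e^{\varepsilon\alpha},\qquad \Lambda\le\Delta M/16<R_\varepsilon^\alpha. \tag{2}$$

Let $\Gamma$ be a $\kappa$-CSP with $|\mathbb F|\ge\zeta$. Each new variable will have a set of *labels* contained in $\mathbb F^h$. An *equation* equates a linear function of one variable's label with a linear function of another's. A *test* is a set of equations. An assignment of lists *satisfies* a test if one label can be picked from the list of each of its variables so that all its equations hold.

The first step resembles a Merkle tree [19], with polynomial evaluation as in the sum-check protocol [18] serving as the hash function.

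**Lemma 2.** *One can construct $M$ tests, each on at most $q$ variables, with the following properties. If $\Gamma$ is satisfiable, one label per variable satisfies all tests. If $\Gamma$ is far, lists of size at most $L$ satisfy at most $M/2$ tests.*

*Proof.* Name the variables of $\Gamma$ by vectors $v\in\{0,\dots,h-1\}^m$, and fix $Z\subseteq\mathbb F$ of size $\zeta$. For $1\le i\le m$, introduce variables
$$P(v_1,\dots,v_{i-1};z_{i+1},\dots,z_m),\qquad z_j\in Z,$$
whose labels are the polynomials in $\mathbb F[T]$ of degree less than $h$. For each constraint $e$, introduce a variable whose labels are the tuples satisfying $e$. There are two kinds of equations.

- *Links.* For $i<m$, the coefficient of $T^{v_i}$ in $P(v_{<i};z_{>i})$ equals the value of $P(v_{\le i};z_{>i+1})$ at $z_{i+1}$.
- *Leaves.* For each occurrence of $v$ in $e$, the corresponding entry of the label of $e$ equals the coefficient of $T^{v_m}$ in $P(v_{<m};)$.

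There are at most $(m+2)\zeta^m$ equations. A satisfying assignment of $\Gamma$ determines labels satisfying all of them, successively for $i=m,\dots,1$.

A random test picks $z=(z_2,\dots,z_m)$ and constraints $e_1,\dots,e_\ell$, uniformly and independently. It contains the leaves of these constraints and, for each $v$ occurring in them, the $m-1$ links given by $v$ and $z$. It involves at most $q$ variables.

Suppose $\Gamma$ is far, and fix lists of size at most $L$. Call $(z,v)$ *ambiguous* if, for some $i\ge2$, two distinct polynomials in the list of $P(v_{<i};z_{>i})$ agree at $z_i$. This list does not depend on $z_i$. Hence the test involves an ambiguous pair with probability at most $3\ell\cdot mL^2h/\zeta=1/8$.

Fix $z$ and a label $a$ in the list of the root $P(;z_2,\dots,z_m)$. If $(z,v)$ is not ambiguous, at most one sequence of listed labels starts with $a$ and satisfies the links towards $v$. Let $g_{z,a}(v)$ be the coefficient of $T^{v_m}$ in its last label. In all other cases put $g_{z,a}(v)=0$.

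If a test without ambiguous pairs is satisfied, then some $g_{z,a}$ satisfies $e_1,\dots,e_\ell$. These assignments do not depend on the chosen constraints, so this has probability at most $L(1-1/\ln^2\kappa)^\ell\le1/8$. Thus the lists satisfy at most a quarter of all tests.

It remains to select $M$ tests. Number the entries of each list, and record for each equation which pairs of entries satisfy it. This *pattern* determines the satisfied tests. There are at most $2^{(m+2)L^2\zeta^m}=2^{M/8}$ patterns, however large $\mathbb F$ is.

Consider a pattern that satisfies at most a quarter of all tests. By Hoeffding's inequality, it satisfies more than half of $M$ independent tests with probability at most $e^{-M/8}$. So some choice of $M$ tests works for all such patterns. Exhaustive search finds it in time $2^{2^{O(\alpha)}}$. □

The second step is a list version of expander replacement [20]. Each test reads *two* copies of each of its variables, so a label is useful only if it is shared.

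**Lemma 3.** *One can construct $\Delta M$ tests on at most $2qM$ variables, with at most $2q$ variables per test and at most $2\Delta$ tests per variable, such that the following holds. If $\Gamma$ is satisfiable, one label per variable satisfies all tests. If $\Gamma$ is far, lists of total size at most $\Lambda$ satisfy at most $\Delta M/2+4\Lambda$ tests.*

*Proof.* For every $n\ge1$, there is a multigraph with $n\Delta$ edges, at most $2n$ vertices and degree at most $2\Delta$, in which any $s\le n/\Delta^2$ vertices span at most $3s$ edges. Loops are allowed.

To see this, choose $n\Delta$ independent uniform ordered pairs on $n$ vertices. For $1\le s\le n/\Delta^2$, the probability that some $s$ vertices span at least $3s$ edges is at most
$$\binom ns\binom{n\Delta}{3s}\Big(\frac sn\Big)^{6s}\le\Big(\frac{e\Delta^3s^2}{n^2}\Big)^s\le\Big(\frac e\Delta\Big)^s.$$
These bounds sum to less than 1. Now split each vertex of degree $d$ into $\lceil d/(2\Delta)\rceil$ vertices of degree at most $2\Delta$. This leaves at most $2n$ vertices and preserves the condition on small sets. For $n\le M$, exhaustive search finds such a graph in time $2^{2^{O(\alpha)}}$.

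Repeat every test of Lemma 2 exactly $\Delta$ times. A variable $u$ that occurred in $n_u$ tests now occurs in $n_u\Delta$ tests. Identify these occurrences with the edges of the graph for $n=n_u$, and let its vertices be copies of $u$. In each occurrence, replace $u$ by one endpoint of the edge, and add equations stating that the two endpoints have equal labels. The counts and the satisfiable case follow from $\sum_un_u\le qM$.

Suppose $\Gamma$ is far. Call a label *popular* for $u$ if more than $n_u/\Delta^2$ copies of $u$ list it. We count three kinds of tests.

- An unpopular label listed by $s$ copies can be used in at most $3s$ tests. So at most $3\Lambda$ tests are satisfied using an unpopular label.
- If $u$ has more than $L$ popular labels, its copies have total list size greater than $Ln_u/\Delta^2=n_u\Delta$. So at most $\Lambda$ tests involve such a variable.
- Every other satisfied test comes from an old test satisfied by lists of at most $L$ popular labels. By Lemma 2, there are at most $\Delta M/2$ of these. □

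The third step adapts the hashing and partition gadgets used for parameterized set cover [14,17]. A *sensor* is now a pair (variable, label), so a set of sensors is an assignment of lists.

**Lemma 4.** *For a test with $J$ equations and any $\Lambda\ge1$, one can construct at most $(2J\Lambda)^{O(J\Lambda)}|\mathbb F|$ points, adjacent only to sensors of the test's variables, such that:*

*(a) if a set of sensors satisfies the test, every point has a neighbor in it;*

*(b) if a set of at most $\Lambda$ sensors does not satisfy the test, some point has no neighbor in it.*

*Proof.* For $a\in\mathbb F$, let $\chi_a(y)$ consist of the first $\lceil2\log_2(2J\Lambda)\rceil$ bits of $ay$, or all its bits if there are fewer. Some $\chi_a$ is injective on any given set of at most $2J\Lambda$ elements. Indeed, take $a=1$ if no bits are dropped, and otherwise use a union bound over pairs for a random $a$.

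The *$a$-signature* of a sensor consists of its variable and the $\chi_a$-images of the values it contributes to the equations. Call a set of signatures *blocked* if one cannot pick from it a signature for each variable so that all hashed equations hold. Create a point $(a,\Omega)$ for every $a$ and every blocked set $\Omega$ of size at most $\Lambda$. Join it to the sensors of the test whose $a$-signatures are outside $\Omega$.

The signatures of a satisfying choice cannot all lie in a blocked set, which proves (a). For (b), choose $\chi_a$ injective on all values contributed by the given sensors. Their signatures form a blocked set $\Omega$, and $(a,\Omega)$ is the required point. □

Apply Lemma 4 separately to every test of Lemma 3. Take the shortest-path metric of the resulting bipartite graph, truncated at $\lceil R_\varepsilon\rceil+3$, and put $k=|X|$. The size of this instance and the time to build it are at most $2^{2^{O(\alpha)}}|\mathbb F|^{O(h)}$.

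**Lemma 5.** *If $\Gamma$ is satisfiable, then $opt\le2qM$. If $\Gamma$ is far, then $opt>(1+\varepsilon)^\alpha\cdot2qM$.*

*Proof.* In the first case, one unit disk per variable covers all points.

In the second case, suppose a cover has power at most $\Lambda$. By (2), all its radii are below $R_\varepsilon$. At most $\Lambda$ sensors have radius in $[1,3)$, and they cover only their neighbors. By Lemmas 3 and 4, they cover all points of at most $\Delta M/2+4\Lambda$ tests.

Consider a disk with radius in $[2j+1,2j+3)$, where $j\ge1$. Each variable lies in at most $2\Delta$ tests, and each test shares a variable with at most $4q\Delta$ tests. Thus the number of tests having a point in the disk is at most
$$\sum_{i=0}^j2\Delta(4q\Delta)^i\le(4q\Delta)^{j+1}\le e^{\varepsilon(j+1)\alpha}.$$
The inequality $e^{\varepsilon(r+1)/2}\le r$ holds at $r=3$ and at $r=R_\varepsilon$, because $\varepsilon\le1/2$. By convexity it holds between them. Taking $r=2j+1$, we see that the number of tests reached by the disk is at most its power.

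So the disks of radius at least 3 reach at most $\Lambda$ tests in total. Since $\Delta M/2+5\Lambda<\Delta M$, some point is uncovered, a contradiction. □

### 3.2 The Whole Reduction

**Theorem 1.** *Assume Hypothesis 1. For $0<\varepsilon\le1/2$ and every integer $m\ge2$,*
$$\tau(1+\varepsilon)\ge\big(R_\varepsilon e^{-(6m+7)\varepsilon}\big)^{1-1/m}.$$
*In particular, $\tau(1+\varepsilon)\ge(2-o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$. Moreover, $\tau(c)\ge3/c$ for $1<c<3$.*

*Proof.* Suppose Definition 2 is met for $c=1+\varepsilon$ with some $\tau<b^{1-1/m}$. Given a formula with $n$ clauses, put $\alpha=\lfloor\gamma\ln n\rfloor$ for a constant $\gamma>0$. By Lemmas 1 and 5, the algorithm decides the formula in time
$$2^{2^{O(\alpha)}}\cdot2^{O(th\tau^\alpha)}.$$
Choose $\gamma$ so small that $\kappa\le n$ and the first factor is at most $2^{\sqrt n}$. Padding $t$ to ensure $|\mathbb F|\ge\zeta$ preserves the bound of Lemma 1. Therefore
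$$th\tau^\alpha\le n\,\mathrm{polylog}(n)\,\big(\tau/b^{1-1/m}\big)^\alpha=n^{1-\Omega(1)},$$
contrary to Hypothesis 1. Taking $m=\lceil\varepsilon^{-1/2}\rceil$ gives the asymptotic bound.

For the last claim, use Lemma 1 with $\kappa=\lfloor(3/c)^\alpha/3\rfloor$. Add a variable for each constraint, labeled by its satisfying tuples. Form a single test stating that all these tuples agree with the original variables. Apply Lemma 4 with $\Lambda=3^\alpha$, and truncate distances at 3.

If the CSP is satisfiable, then $opt\le2\kappa$. Otherwise $opt\ge3^\alpha>c^\alpha\cdot2\kappa$. The size is $2^{2^{O(\alpha)}}2^{O(t)}$, so the same calculation excludes $\tau<3/c$. □

### 3.3 An Unconditional Bound

The natural integer program for full cover minimizes $\sum_Dp(D)x_D$ subject to $\sum_{D\ni y}x_D\ge1$ for $y\in X$, with $x_D\in\{0,1\}$. Its *degree-$d$ sum-of-squares relaxation* minimizes $\tilde E[\sum_Dp(D)x_D]$ over linear functionals $\tilde E$ on polynomials of degree at most $d$, modulo $x_D^2=x_D$. The constraints are $\tilde E[1]=1$, $\tilde E[Q^2]\ge0$ and $\tilde E[Q^2(\sum_{D\ni y}x_D-1)]\ge0$, whenever the degrees permit.

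**Lemma 6 (Grigoriev [11], Schoenebeck [22]).** *Consider affine equations over $GF(2)$, each on at most $w/2$ bits. Suppose $0=1$ cannot be derived by repeatedly adding two equations while keeping at most $w$ bits in each. Then there is a linear functional $\tilde E$ on real multilinear polynomials of degree at most $w$ in the bits, with $\tilde E[1]=1$, $\tilde E[Q^2]\ge0$ and $\tilde E[QI]=0$. Here $Q$ is any polynomial of degree at most $w/2$, and $I$ is the indicator that any one given equation is violated.*

**Theorem 2.** *Let $\varepsilon,m,b$ be as in Section 3.1, and let $1\le\tau<b^{1-1/m}$. For every large $\alpha$, there is a metric instance whose optimum exceeds $(1+\varepsilon)^\alpha$ times the value of its degree-$\lfloor\tau^\alpha\rfloor$ relaxation.*

*Proof.* Let $\Gamma$ have $n=\lfloor\kappa/8\rfloor$ variables, restricted to $\{0,1\}\subseteq\mathbb F$, where $t=\lceil\log_2\zeta\rceil=O(\alpha)$. Give it $8n$ parity constraints, each with three independent uniform variables and a uniform right side. By Hoeffding's inequality, with probability at least $1-2^ne^{-n}$ every assignment violates a quarter of them. Then Lemma 5 gives $opt>(1+\varepsilon)^\alpha2qM$.

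Write the labels of Lemma 2 in bits. The links, the leaves and membership in the label sets form an affine system $\Psi$ over $GF(2)$. In the labeling induced by an assignment of $\Gamma$, each bit is a linear form in the $n$ original bits. These forms belong to a family $\mathcal L$ of size $2^{O(\alpha)}$ that does not depend on the random constraints. Substituting them turns each equation of $\Psi$ into $0=0$ or a constraint of $\Gamma$.

A sum of $j$ random unit vectors in $GF(2)^n$ equals a prescribed vector with probability at most $(j/n)^{\lfloor j/2\rfloor}$. Indeed, for even $j$ the Fourier expansion shows that zero is the likeliest sum, and a zero sum requires the indices to pair up. For odd $j$, condition on the last vector. So the expected number of sets of $s$ constraints whose left sides have a prescribed sum is at most
$$(8en/s)^s(3s/n)^{\lfloor3s/2\rfloor}. \tag{3}$$
For a small constant $\delta>0$, the following therefore hold with probability $1-o(1)$.

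- No nonempty set of at most $\delta n$ left sides sums to zero. Only even $s$ is possible, and these terms of (3) sum to $o(1)$.
- No set of between $\delta n/2$ and $\delta n$ left sides has the same sum as at most $w$ forms of $\mathcal L$, for a suitable $w=\Omega(n/\alpha)$. Here (3) is at most $n2^{-s}$, and there are at most $(|\mathcal L|+1)^w$ possible sums.

Give each equation derived from $\Psi$ a weight, namely the least number of constraints of $\Gamma$ that sum to its substituted form. Weights are subadditive. The equations of $\Psi$ have weight at most 1, whereas $0=1$ would have weight above $\delta n$. So any refutation contains an equation of weight in $(\delta n/2,\delta n]$, and that equation has more than $w$ bits. Hence Lemma 6 applies to $\Psi$.

For the unit disk at the sensor (copy of $u$, label $a$), substitute for $x_D$ the indicator that the bits of $u$ spell $a$. This has degree at most $ht$. Set all other $x_D$ to zero.

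Each covering constraint becomes a function of at most $qht$ bits. By Lemma 4(a), it is nonnegative on every setting $\sigma$ of these bits that satisfies the equations of $\Psi$ among them. Expand it in the indicators $1_\sigma$. We always have $\tilde E[Q^21_\sigma]=\tilde E[(Q1_\sigma)^2]\ge0$, and this value is zero if $\sigma$ violates an equation.

Thus $\tilde E$ is feasible in degree $d$ whenever $(d+q)ht\le w/2$. This permits $d=h^{m-1}/\mathrm{poly}(\alpha)\ge\tau^\alpha$. By the same expansion, each copy contributes at most 1 to the objective, so the value is at most $2qM$. □

## 4 A Matching Algorithm

We use the algorithm of [16], restricted to disks of radius at most $r$, as a subroutine.

**Lemma 7 ([16]).** *Suppose disks of radius at most $r$ and total power $P$ cover at least $k$ points of $Y$. Given $Y,k,r$, one can find in polynomial time disks of radius at most $3r$ and total power at most $3^\alpha P$ that cover at least $k$ points of $Y$.*

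The parameters of this section are independent of those in Section 3. Fix $0<\delta\le1/2$, then a sufficiently small $\varepsilon$, and let $\alpha$ be large. Put
$$a=\delta^2\varepsilon\alpha,\quad R_0=2(1+\delta)\frac{\ln(1/\varepsilon)}\varepsilon,\quad R=(1+\delta)^3R_0,\quad \rho=e^{(1+6\delta)\varepsilon\alpha}\le2^\alpha.$$
Points at distance zero from a sensor are covered for free. After removing them, every canonical disk has power at least 1.

### 4.1 Algorithm with Penalties

Fix a penalty $\lambda>0$. The *value* of a family $\mathcal O$ on $Y\subseteq X$ is $p(\mathcal O)+\lambda|Y\setminus\mathcal C(\mathcal O)|$, and $opt_\lambda(Y)$ is the minimum value. Trying every $k$ in Lemma 7, with no bound on the radii, gives a family of value $\varphi(Y)\le3^\alpha opt_\lambda(Y)$.

The analysis weights each disk to account for the number of times it will be paid for. Define
$$F(x)=\exp\Big(\varepsilon\alpha+\frac{3a}{\delta}(2-\sqrt x)\Big)\ \text{ for }0\le x\le1,\qquad F(x)=1\ \text{ for }x>1,$$
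$$val_r(\mathcal O,Y)=\sum_{D\in\mathcal O}F(r(D)/r)\,p(D)+\lambda|Y\setminus\mathcal C(\mathcal O)|.$$
Let $V_r(Y)=\min_{\mathcal O}val_r(\mathcal O,Y)$. Note that $1\le F\le\rho$.

To *carve* $Y$ with sensors $s_1,\dots,s_J$, base $r_0$, range $\ell$ and weights $\nu_i>0$, put $\beta_i=\ln(1+1/\nu_i)/\ell$. Draw independent $\xi_i\in[0,\ell]$ with
$$\Pr[\xi_i\ge y]=(1+\nu_i)e^{-\beta_iy}-\nu_i\qquad(0\le y\le\ell).$$
Assign each point to the first $Disk(s_i,r_0+\xi_i)$ containing it. The unassigned points form one further class, the *remainder*. This procedure and its analysis follow [2,3].

**Lemma 8.** *Suppose $\sum_i\nu_i\le1$ and $A\subseteq Y$ has diameter at most $d$. Let $j=J$, or let $j$ satisfy $A\subseteq Disk(s_j,r_0)$. If $u\ge0$ and $\beta_id\le u$ for all $i\le j$, then the expected number of classes meeting $A$ is at most $2e^u-1\le e^{2u}$.*

*Proof.* Let $h_i$ and $c_i$ be the probabilities that disk $i$ meets $A$ and contains $A$, respectively. For $i\le j$, the function $\Pr[\xi_i\ge y]+\nu_i$ drops by a factor of at most $e^u$ on any interval of length $d$. Hence $h_i-c_i\le(e^u-1)(c_i+\nu_i)$.

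All but one of the classes meeting $A$ come from disks that meet $A$ without containing it and precede every disk containing it. Their expected number is at most
$$\sum_{i\le j}(h_i-c_i)\prod_{i'<i}(1-c_{i'})\le(e^u-1)\Big(1+\sum_i\nu_i\Big).\qquad □$$

**Algorithm 1.** $Partition(Y,r)$

1. Put $r_1=(R_0+5)r$ and $U=\emptyset$. While a sensor $s$ has $\varphi((Y\cap Disk(s,r_1))\setminus U)>(\delta^4Rr)^\alpha$, select it and add $Disk(s,r_1+2r)$ to $U$.
2. Carve $Y$ with the selected sensors, base $r_1+2r$, range $\delta R_0r$ and weights $(\delta^4/12)^\alpha$. The classes other than the remainder are *heavy pieces*, of scale $r/(1+\delta)$.
3. Put $\mu(s)=\varphi(Y\cap Disk(s,r))$. Scan the sensors with $\mu(s)>0$ in non-increasing order of $\mu$, keeping each one that is farther than $4r$ from all those already kept.
4. Independently carve $Y$ with the kept sensors, base $5r$, range $R_0r$ and weights $\mu(s)/(12Rr)^\alpha$. Intersect each class other than the remainder with the remainder of step 2. These sets are *light pieces*, of scale $\delta^4r$.
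5. Abandon the points lying in both remainders.

Each piece $Z$ of scale $r_Z$ has a known *witness* family of value at most $(Rr_Z)^\alpha$. For a heavy piece this is one disk, since $(1+\delta)R_0+7\le R/(1+\delta)$. For a light piece it is supplied by the stopping condition in step 1.

Call $\mathcal O$ *admissible* for $(Y,r)$ if its radii are at most $r$ and $val_r(\mathcal O,Y)\le(4Rr)^\alpha$.

**Lemma 9.** *If $\mathcal O$ is admissible for $(Y,r)$ and $Y_0$ is the abandoned set, then*
$$E\Big[\sum_ZV_{r_Z}(Z)+\lambda|Y_0|\Big]\le val_r(\mathcal O,Y).$$

*Proof.* We may assume that $\mathcal O$ minimizes $val_r(\cdot,Y)$ among families with radii at most $r$. This has two consequences.

First, let $Y_1,Y_2,\dots\subseteq Y$ be pairwise more than $2r$ apart. Each disk of $\mathcal O$ meets at most one of them, so
$$\sum_i\varphi(Y_i)\le3^\alpha val_r(\mathcal O,Y)\le(12Rr)^\alpha.$$
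Applied to the sets evaluated for the sensors chosen in step 1, and separately in step 3, this shows that the weights of each carving sum to at most 1.

Second, every $D\in\mathcal O$ satisfies $opt_\lambda(D\cap Y)\ge p(D)/\rho$. Otherwise an optimal family for $D\cap Y$ would have smaller radii, and replacing $D$ by it would reduce $val_r$. This is the idea of certified balls from [10].

Fix $D\in\mathcal O$ with center $s$ and radius $xr$. Let $n_1$ and $n_2$ count the classes meeting $D$ in the two carvings. In the first carving, Lemma 8 applies with
$$u=\frac{2x\alpha\ln(24/\delta^4)}{\delta R_0}\le\frac{ax}2,$$
because $\varepsilon$ is small. Hence $E[n_1]\le e^{a\sqrt x}$.

Some kept sensor $s_j$ within distance $4r$ of $s$ has $\mu(s_j)\ge\mu(s)\ge(xr)^\alpha/\rho$. Its base disk contains $D$, so no point of $D$ is abandoned. For $i\le j$ we have $1+1/\nu_i\le(48R/x)^\alpha$. So Lemma 8 applies to the second carving with
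$$u=\frac{2x\alpha\ln(48R/x)}{R_0}\le\varepsilon\alpha x+a\sqrt x. \tag{4}$$
Here we used $\ln(48R)\le(1+\delta)\ln(1/\varepsilon)$, $\ln(1/\varepsilon)\ge\delta^{-2}$ and $\sqrt x\ln(1/x)\le1$.

Give each piece a copy of every disk of $\mathcal O$ that meets it. The total penalty does not increase. By independence, the copies of $D$ have expected total weight at most
$$p(D)\,e^{a\sqrt x}\max\big\{F((1+\delta)x),\ E[n_2]\,F(x/\delta^4)\big\}.$$
We check that this is at most $p(D)F(x)$.

- For the first term, use $\sqrt{1+\delta}-1\ge\delta/3$ if $(1+\delta)x\le1$, and $a\le\varepsilon\alpha$ otherwise.
- For the second term with $x>\delta^4$, (4) gives $E[n_2]\le2e^{\varepsilon\alpha+a}$. It suffices that $2a+\ln2\le3a/\delta$, which holds for large $\alpha$.
- For the second term with $x\le\delta^4$, we have $\varepsilon\alpha x\le a\sqrt x$, so $E[n_2]\le e^{4a\sqrt x}$. It suffices that $5a\le(3a/\delta)(\delta^{-2}-1)$, which holds for $\delta\le1/2$. □

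Put $W=\lceil\rho R^\alpha\rceil$. The next algorithm guesses the large disks of each piece. It may guess at most $t$ disks along any path of the recursion.

**Algorithm 2.** $Cover(Y,r,t)$

1. Run $Partition(Y,r)$.
2. For each nonempty piece $Z$, choose the family of least value on $Z$ among:
   - its witness and the family attaining $\varphi(Z)$;
   - if $t\ge W$ and $Rr_Z\ge1$, the families $\mathcal G\cup Cover(Z\setminus\mathcal C(\mathcal G),r_Z,t-|\mathcal G|)$, for all sets $\mathcal G$ of at most $W$ disks with radii greater than $r_Z$.
3. Return the union of the chosen families.

**Lemma 10.** *Every returned disk has power at most $(Rr)^\alpha$. If $\mathcal O$ is admissible for $(Y,r)$, the expected value of the output on $Y$ is at most $(1+\eta_t)val_r(\mathcal O,Y)$, where $\eta_t=3^\alpha(1-1/W)^{t-W}$.*

*Proof.* The first claim holds because the witnesses are candidates. For the second, use induction on the height of the recursion. By Lemma 9, it suffices to bound the expected value chosen for a piece $Z$ by $(1+\eta_t)V$, where $V=V_{r_Z}(Z)\le\rho(Rr_Z)^\alpha$.

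If $Rr_Z<1$, the witness is empty and optimal. If $t<W$, then $\varphi(Z)\le3^\alpha V\le\eta_tV$.

Otherwise, take a family attaining $V$, and let $\mathcal G$ consist of its $g$ disks with radii greater than $r_Z$. Since $V\le Wr_Z^\alpha$, we have $g\le W$ and $p(\mathcal G)\ge gV/W$. The other disks are admissible for $(Z\setminus\mathcal C(\mathcal G),r_Z)$, with weighted value $V-p(\mathcal G)$. By induction, this candidate has expected value at most
$$p(\mathcal G)+(1+\eta_{t-g})(V-p(\mathcal G))\le V+\eta_{t-g}(1-g/W)V\le(1+\eta_t)V.\qquad □$$

### 4.2 The Whole Algorithm

We remove the penalties by combining the solutions for two values of $\lambda$, in the manner of [15].

**Theorem 3.** *As $\varepsilon\to0$, $\tau(1+\varepsilon)\le(2+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$.*

*Proof.* Guess a power of two $P$ with $opt\le P\le2opt$, and put $r=P^{1/\alpha}/R$. Guess the at most $R^\alpha$ disks of an optimal solution with radii greater than $r$. Remove their points and reduce $k$ accordingly. We may assume that $k>0$ remains. Let $\mathcal O^*$ consist of the other optimal disks.

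Let $\lambda$ run through $2^iP/|X|$ for $i=0,1,\dots$, until it exceeds $(\rho+3)P$. For each $\lambda$ we find a family $\mathcal T_\lambda$, consisting of disks of power at most $P$ and covering $k_\lambda$ points, such that
$$\begin{aligned}p(\mathcal T_\lambda)+\lambda(k-k_\lambda)&\le(\rho+3)P&&\text{if }k_\lambda<k,\\ p(\mathcal T_\lambda)&\le(\rho+3)P+2\lambda(k_\lambda-k)&&\text{if }k_\lambda\ge k.\end{aligned} \tag{5}$$

For $i=0$, take the empty family. For $i>0$, start from the solution of Lemma 7 with radius bound $r$. Keep adding any disk $D$ of radius at most $r$ that contains at least $p(D)/\lambda$ uncovered points. Let $Y$ be the set finally covered. The power spent is at most $3^\alpha P+\lambda(|Y|-k)$. If $\lambda(|Y|-k)\ge3^\alpha P$, this family satisfies (5).

Otherwise, observe that $\mathcal O^*$ covers at most $P/\lambda$ points outside $Y$. Hence
$$val_r(\mathcal O^*,Y)\le H:=(\rho+1)P+\lambda(|Y|-k)\le4^\alpha P,$$
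and $\mathcal O^*$ is admissible. For $t=4\alpha W$ we have $\eta_t\le4^{-\alpha}$, so $Cover(Y,r,t)$ has expected value at most $H+P$. By Markov's inequality, its value is at most $H+2P$ with probability at least $1/(4^\alpha+2)$. The best of $2^{O(\alpha)}N$ runs achieves this for all these $\lambda$ with high probability. Then $p(\mathcal T_\lambda)+\lambda(|Y|-k_\lambda)\le H+2P$, which implies (5).

By (5), the last $\lambda$ has $k_\lambda\ge k$. So some $\lambda$ has $k_\lambda<k\le k_{2\lambda}$. Assign each point covered by $\mathcal T_{2\lambda}$ but not by $\mathcal T_\lambda$ to one disk of $\mathcal T_{2\lambda}$ containing it. Add these disks to $\mathcal T_\lambda$ in increasing order of power per assigned point, until $k$ points are covered. The added power is at most
$$\frac{k-k_\lambda}{k_{2\lambda}-k_\lambda}\,p(\mathcal T_{2\lambda})+P\le(\rho+4)P+4\lambda(k-k_\lambda).$$
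By (5), the total power, including the guessed disks, is at most $(5\rho+17)P\le44\rho\cdot opt$. The algorithm returns the cheapest feasible solution over all guesses.

The recursion has depth $O(N/\delta)$. Within one run, a call is identified by its depth, one point of its piece, and the at most $t$ disks guessed on its path together with their depths. So the total time is $N^{O(\alpha W)}$. Only the integer parts of the carving radii matter, and sampling them with finite precision changes the failure probability negligibly.

For small $\varepsilon$ and large $\alpha$, we have $44\rho\le(1+(1+7\delta)\varepsilon)^\alpha$ and $\alpha W=O((e^{5\varepsilon}R)^\alpha)$. Therefore
$$\tau\big(1+(1+7\delta)\varepsilon\big)\le2e^{5\varepsilon}(1+\delta)^4\,\frac{\ln(1/\varepsilon)}\varepsilon.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ proves the theorem. □

## 5 Conclusion

In general metrics and for large $\alpha$, the base 3 in the ratio of [16] can be lowered to any $1+\varepsilon$. Under Hypothesis 1, the best running-time exponent for doing so is $\big((2+o(1))\varepsilon^{-1}\ln(1/\varepsilon)\big)^\alpha$, where first $\alpha\to\infty$ and then $\varepsilon\to0$. The corresponding lower bound on sum-of-squares degree needs no assumption.

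Our bounds meet as the base approaches 1, but they do not determine $\tau(c)$ for an individual $c<3$. In particular, it remains open whether $\tau(c)=3/c$ when $c$ is close to 3.
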